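# From Moments to Spectra in Online SGD: A Short Proof of the Power-Law Criterion

Claude

*Autonomous unpublished manuscript*

## Abstract

The risk of online SGD with linear random features is built from a forcing term and a memory kernel. Wang, Liu and Chen (2026) proved that, in a joint width–time limit, each of these decays as a power exactly when its weighted spectral mass near zero scales as a power. We give a short, self-contained proof of this criterion, with its exact constants, slowly varying factors and local uniformity. The responses at steps $t,2t,3t,\dots$ are the moments of one survival factor, and the explicit polynomial $1-(1-u^n)^N$ turns these moments into spectral mass. The only tools are Bernoulli's inequality and dominated convergence. The proof also assumes less: one implication needs no spectral envelope, and the other needs only a subexponential one, which is necessary when batch sizes are bounded. A separate short argument proves the companion theorem on joint learning-rate and batch-size schedules.

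## 1 Introduction

Power-law learning curves are commonly explained by a supply of slow modes. Each mode relaxes exponentially, but the sum over many relaxation times can decay polynomially. Wang, Liu and Chen (2026), abbreviated WLC, made this explanation an equivalence for online SGD with frozen random features.

Their main theorem concerns the *origin* of a power law: the forcing, or the memory, follows one if and only if the corresponding cumulative spectral mass does. Their second theorem concerns *transfer*: it determines when a schedule preserves, changes or destroys that law in the loss.

The equivalence has to handle a spectrum that changes with the width and an SGD filter that is neither exponential nor monotone. WLC use a uniform Tauberian theorem. One direction splits the spectrum into three ranges and removes two cutoffs. The other extracts subsequences by Helly's theorem, reuses the cutoff estimates, and invokes uniqueness of Laplace–Stieltjes transforms. We show that all of these steps can be omitted.

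### 1.1 Contributions and findings

Sort the modes by the fraction $u$ of squared error that survives $t$ steps. The fraction that survives $\ell t$ steps is then exactly $u^\ell$, which gives the route

$$
\underbrace{\text{responses at }t,2t,3t,\dots}_{\text{moments of }u}
\ \xrightarrow{\ 1-(1-u^n)^N\ }\
\underbrace{\text{mass of }\{u\ge e^{-2x}\}}_{\text{surviving modes}}
\ \longrightarrow\
\underbrace{\text{mass of }\{\lambda\le x/T\}}_{\text{low spectrum}}.
$$

- **An elementary proof of the spectral criterion.** Appendix B contains the whole argument: one polynomial inequality and three short steps. It uses no truncation, subsequence, approximation theorem, or continuity or uniqueness theorem for transforms.
- **The exact role of the envelope.** WLC assume a polynomial envelope on the spectral mass in both directions. We recover the spectrum without it, from integer multiples of $t$ alone. In the other direction we replace it by a weaker condition that is necessary for bounded batch sizes.
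- **A shorter route to schedule transfer.** One estimate gives the noise exponent in every memory regime. One further lemma gives all three sharp long-memory laws, including feedback.

### 1.2 Related work

**Tauberian theorems.** There are two standard routes from a Laplace transform back to a measure. Karamata (1930) tests against polynomials in an exponential. He brackets a discontinuous function by continuous ones and applies the Weierstrass theorem. König (1960) and Feller (1971, Chapter XIII) use the continuity theorem, whose usual proof combines compactness with uniqueness of transforms. WLC follow the second route. Herdegen, Liang and Shelley (2022) extend it to signed measures, and Cristadoro and Pozzoli (2024) give a Tauberian theorem for families. Our use of moments is Karamata's idea, and our weaker hypotheses parallel those of the continuity theorem.

**Explicit step approximations.** Polynomials of the form $(1-u^n)^N$, estimated by Bernoulli's inequality, are classical (Jewett, 1963; Kuhn, 1964; Brosowski and Deutsch, 1981). They are the first step in elementary proofs of the Weierstrass and Stone–Weierstrass theorems. Phragmén (1904) used an exponential analogue for Laplace inversion, and Izumi (1954) used a different explicit kernel for Littlewood's Tauberian theorem. Our observation is that this first step, applied to the exact SGD filter, already proves the criterion. The rest of the Weierstrass theorem is unnecessary, and so is Karamata's passage back from continuous functions to steps.

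**Spectral laws and schedules.** Velikanov and Yarotsky (2022, Lemma C.1) adapt Karamata's proof to recover a fixed spectral measure's power law from the loss of gradient descent. The forcing–memory description below follows Paquette et al. (2024) and WLC. The intrinsic-time convolution for schedules is due to Li et al. (2025).

## 2 Problem setup and exact loss dynamics

### 2.1 Random features and online SGD

Let $\mathbf x=\Lambda^{1/2}\mathbf z$ with $\mathbf z\sim\mathcal N(0,I_d)$ and $\Lambda\succeq0$. The label is $\langle\mathbf x,\theta^\star\rangle+\xi$, where $\xi$ is independent centered noise of variance $\sigma^2$. Condition on a feature matrix $W\in\mathbb R^{d\times m}$. The predictor $\langle W^\top\mathbf x,\mathbf a\rangle$ is trained from $\mathbf a_0=0$ on fresh batches, with learning rates $\eta_t>0$ and batch sizes $B_t\ge1$.

Put $\widehat H=\Lambda^{1/2}WW^\top\Lambda^{1/2}$ and $\mathbf e_t=\Lambda^{1/2}(W\mathbf a_t-\theta^\star)$. The excess risk is $R_{\sigma,t}=\mathbb E\|\mathbf e_t\|^2$, and the SGD update reads

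$$
\mathbf e_{t+1}=\mathbf e_t-\frac{\eta_t}{B_t}\sum_{i=1}^{B_t}\widehat H\mathbf z_t^i\bigl(\langle\mathbf z_t^i,\mathbf e_t\rangle-\xi_t^i\bigr).
$$

The schedule coordinates are $T_t=\sum_{s<t}\eta_s$ and $r_t=B_t/\eta_t$.

### 2.2 Forcing, memory, and the noisy–clean gap

Work in an orthonormal eigenbasis of $\widehat H$, with eigenvalues $\widehat\lambda_j$. Given $\mathbf e_t$, the variable $z_j(\langle\mathbf z,\mathbf e_t\rangle-\xi)$ has mean $e_{t,j}$ and variance $e_{t,j}^2+\|\mathbf e_t\|^2+\sigma^2$. Hence

$$
\mathbb E e_{t+1,j}^2=q_t(\widehat\lambda_j)\,\mathbb E e_{t,j}^2+\frac{\eta_t^2}{B_t}\widehat\lambda_j^2(R_{\sigma,t}+\sigma^2),
\qquad
q_t(\lambda)=(1-\eta_t\lambda)^2+\frac{\eta_t^2\lambda^2}{B_t}>0.
$$

Iterate, sum over $j$, and subtract the case $\sigma=0$. The gap $Z_t=R_{\sigma,t}-R_{0,t}$ satisfies

$$
Z_t=\sum_{s<t}K_{t,s}(\sigma^2+Z_s),\qquad
K_{t,s}=\frac{\eta_s}{r_s}\Psi_{t,s},\qquad
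\Psi_{t,s}=\sum_j\widehat\lambda_j^2\prod_{s<i<t}q_i(\widehat\lambda_j).
\tag{1}
$$

For a constant schedule $(\eta,B)$, write $q_\eta$ for $q_t$ and $T=\eta t$. Define the weighted spectral measures

$$
\nu^{\mathcal F}=\sum_{\widehat\lambda_j>0}e_{0,j}^2\,\delta_{\widehat\lambda_j},\qquad
\nu^{\mathcal K}=\sum_{\widehat\lambda_j>0}\widehat\lambda_j^2\,\delta_{\widehat\lambda_j}.
$$

The learnable forcing and the memory kernel are given by

$$
F_{W,>0}(t)=\int q_\eta^{\,t}\,d\nu^{\mathcal F},\qquad
\frac B{\eta^2}K_W(t)=\int q_\eta^{\,t}\,d\nu^{\mathcal K}.
\tag{2}
$$

## 3 Why does a power-law response determine the spectrum?

### 3.1 From survival moments to the spectral criterion

The two components in (2) differ only in the measure, so one statement covers both.

**Theorem 1 (Spectral criterion of WLC, informal).** *Let $\nu$ be $\nu^{\mathcal F}$ or $\nu^{\mathcal K}$, let $\tau>0$, and let $L$ be slowly varying. Consider a joint width–time limit with a stable constant schedule and an envelope on the spectral mass. Then*

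$$
\nu((0,1/T])\sim T^{-\tau}L(T)
\iff
\int q_\eta^{\,t}\,d\nu\sim\Gamma(\tau+1)(2T)^{-\tau}L(T),
$$

*where both sides are read locally uniformly under rescaling of $T$ by constants.*

Appendix A gives the formal statement, and Appendix B proves it.

The polynomial behind the reverse implication has a simple meaning. Toss $N$ groups of $n$ coins, each coin showing heads with probability $u$. Some group shows only heads with probability $1-(1-u^n)^N$. For large $n$, this probability rises sharply from zero to one near $u=N^{-1/n}$. Its integral against $\nu$ therefore counts the modes above a survival threshold. By the binomial theorem, that integral is also a finite linear combination of responses.

### 3.2 When an envelope is needed

The moving-packet example of WLC (Appendix D.2) explains why the two directions differ. Start from a spectrum obeying both laws, and add an atom of mass $w_mT^{-\tau}L(T)$ at $\lambda=(\log t)/T$. The atom eventually lies above every fixed cutoff $x/T$, so the spectral law persists. The normalized response at time $ct$ increases by $w_mt^{-2c}(1+o(1))$.

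- **A heavy packet changes the response.** Taking $w_m=t^2$ breaks the temporal law. Some envelope is therefore needed in the forward direction.
- **A lighter packet is harmless.** Taking $w_m=e^{\sqrt{\log t}}$ preserves both laws. This violates every polynomial envelope, but satisfies condition (E) of Appendix A.

## 4 How joint schedules act on the power law

Following WLC, fix one infinite-spectrum dynamics obeying (1), with $\sigma^2>0$ and $T=T_t\uparrow\infty$. Set $r(v)=r_s$ on $[T_s,T_{s+1})$. Let $k\ge0$ be a locally integrable memory profile, and let $R_{\rm app}$ be the approximation floor. Their standing hypotheses are subcritical feedback and a continuum comparison:

$$
S_t:=\sum_{s<t}K_{t,s}\le\kappa<1,\qquad
S_t\asymp\int_0^T\frac{k(T-v)}{r(v)}\,dv.
\tag{3}
$$

**Theorem 2 (Schedule transfer).** *Assume (3). Suppose $k(v)\sim c_{\mathcal K}v^{-q_{\mathcal K}}$ and $r(v)\sim c_rv^\vartheta$, with $c_{\mathcal K},c_r,q_{\mathcal K}>0$. Put*

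$$
q_{\mathcal N}=\min\{\vartheta,\ q_{\mathcal K},\ \vartheta+q_{\mathcal K}-1\}.
$$

*Then $Z_t\asymp T^{-q_{\mathcal N}}\log T$ if $\max\{\vartheta,q_{\mathcal K}\}=1$, and $Z_t\asymp T^{-q_{\mathcal N}}$ otherwise. If also $R_{0,t}-R_{\rm app}\sim c_0T^{-q_0}$ with $c_0,q_0>0$, then*

$$
R_{\sigma,t}-R_{\rm app}\asymp T^{-q_0}+Z_t.
$$

This contains the long-memory ($q_{\mathcal K}<1$) and integrable-memory ($q_{\mathcal K}>1$) branches of WLC's theorem, together with the boundary $q_{\mathcal K}=1$. The clean law is *preserved* if $q_{\mathcal N}>q_0$, *critical* at equality, *changed* if $0<q_{\mathcal N}<q_0$, and *destroyed* if $q_{\mathcal N}=0$. A negative $q_{\mathcal N}$ is incompatible with (3). Appendix C proves the theorem and its sharp regularly varying form.

## 5 Conclusion and discussion

Under a constant schedule, the forcing and memory at multiples of one horizon are exact moments. A single step polynomial recovers the spectral mass from them, and the dependence on width requires no extra work.

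The polynomial has large degree, so we do not expect it to give good finite-width error rates. Our scope is the two theorems above and their formal versions. We do not revisit WLC's deterministic equivalents, resource rates, gap-to-ratio converse, or width-dependent schedule extensions.

## References

Bingham, N. H., Goldie, C. M. and Teugels, J. L. (1989). *Regular Variation*. Cambridge University Press.

Brosowski, B. and Deutsch, F. (1981). An elementary proof of the Stone–Weierstrass theorem. *Proc. Amer. Math. Soc.* **81**, 89–92.

Cristadoro, G. and Pozzoli, G. (2024). Precise large deviations through a uniform Tauberian theorem. arXiv:2407.04059.

Feller, W. (1971). *An Introduction to Probability Theory and Its Applications*, Vol. II, 2nd ed. Wiley.

Herdegen, M., Liang, G. and Shelley, O. (2022). A continuity theorem for generalised signed measures with an application to Karamata's Tauberian theorem. arXiv:2205.13075.

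Izumi, S. (1954). A simple proof of Littlewood's Tauberian theorem. *Proc. Japan Acad.* **30**(10).

Jewett, R. I. (1963). A variation on the Stone–Weierstrass theorem. *Proc. Amer. Math. Soc.* **14**, 690–693.

Karamata, J. (1930). Über die Hardy–Littlewoodschen Umkehrungen des Abelschen Stetigkeitssatzes. *Math. Z.* **32**, 319–320.

König, H. (1960). Neuer Beweis eines klassischen Tauber-Satzes. *Arch. Math.* **11**, 278–279.

Kuhn, H. (1964). Ein elementarer Beweis des Weierstrassschen Approximationssatzes. *Arch. Math.* **15**, 316–317.

Li, B., Chen, F., Huang, Z., Wang, L. and Wu, L. (2025). Functional scaling laws in kernel regression: Loss dynamics and learning rate schedules. *NeurIPS*.

Paquette, E., Paquette, C., Xiao, L. and Pennington, J. (2024). 4+3 phases of compute-optimal neural scaling laws. *NeurIPS*.

Phragmén, E. (1904). Sur une extension d'un théorème classique de la théorie des fonctions. *Acta Math.* **28**, 351–368.

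Velikanov, M. and Yarotsky, D. (2022). Tight convergence rate bounds for optimization under power law spectral conditions. arXiv:2202.00992.

Wang, Y., Liu, F. and Chen, Y. (2026). From spectra to joint schedules in LLM pre-training: 3+3(+2) scaling-law regimes. arXiv:2609.40148.

## Organization of the appendices

Appendix A states the spectral criterion in a slightly stronger form and deduces WLC's formulation. Appendix B proves it without citing any outside result. Appendix C treats schedules and is independent of the other two.

## A Formal power-law criterion

All limits in Appendices A and B are as $m\to\infty$. The parameters $\eta>0$ and $B\ge1$, the integer $t$, and $T=\eta t$ may depend on $m$. Let $\nu_m$ be finite positive measures on $(0,\infty)$.

**Assumption A.1 (Joint limit and pointwise contraction).** We have $t\to\infty$, and for some fixed $\delta>0$,

$$
\eta(1+1/B)\lambda\le2-\delta\qquad\text{on the support of }\nu_m.
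$$

Fix $\tau>0$ and any normalizing constants $a_m>0$. For $x,c>0$, define

$$
M_m(x)=\frac{\nu_m((0,x/T])}{a_m},\qquad
G_m(c)=\frac1{a_m}\int q_\eta^{\,ct}\,d\nu_m,\qquad
G(c)=\frac{\Gamma(\tau+1)}{(2c)^\tau}.
$$

We consider three properties.

- **(S) Spectral law.** $M_m(x)\to x^\tau$ for every $x>0$.
- **(R) Response law.** $G_m(c)\to G(c)$ for every $c>0$.
- **(E) Subexponential envelope.** For each $\varepsilon>0$ there is $C_\varepsilon$ such that, for all large $m$, $M_m(x)\le C_\varepsilon e^{\varepsilon x}$ for every $x>0$.

**Theorem A.2 (Spectral criterion).** *Under Assumption A.1:*

*(a) Properties (S) and (E) imply (R).*

*(b) If $G_m(\ell)\to G(\ell)$ for every integer $\ell\ge1$, then (S) holds.*

*Whenever (S) or (R) holds, the convergence is uniform on compact subsets of $(0,\infty)$.*

**Corollary A.3 (Forcing and memory; WLC, Appendix A.2).** *Suppose Assumption A.1 holds and $T\to\infty$. Let $L$ be slowly varying and put $a_m=c_AT^{-\tau}L(T)$. Assume that for some $C<\infty$ and $\epsilon\in(0,\tau)$, eventually*

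$$
M_m(x)\le C\max\{x^{\tau-\epsilon},x^{\tau+\epsilon}\}\qquad\text{for all }x>0.
$$

*For $\nu_m=\nu^{\mathcal F}$ and $c_A=1$,*

$$
\nu^{\mathcal F}((0,1/T])\sim T^{-\tau}L(T)
\iff
F_{W,>0}(t)\sim\Gamma(\tau+1)(2T)^{-\tau}L(T).
$$

*For $\nu_m=\nu^{\mathcal K}$ and $c_A=2^\tau/\Gamma(\tau+1)$,*

$$
\nu^{\mathcal K}((0,1/T])\sim\frac{2^\tau}{\Gamma(\tau+1)}T^{-\tau}L(T)
\iff
K_W(t)\sim\frac{\eta^2}BT^{-\tau}L(T).
$$

*Each relation is read with $(t,T)$ replaced by $(\lfloor ct\rfloor,cT)$, locally uniformly in $c>0$.*

*Proof.* The polynomial envelope implies (E). Slow variation gives $L(cT)/L(T)\to1$ locally uniformly (Bingham et al., 1989, Theorem 1.2.1). Each left side is therefore the locally uniform form of (S). By (2), each right side says that $G_m(\lfloor ct\rfloor/t)\to G(c)$ locally uniformly. Since $\lfloor ct\rfloor/t\to c$ uniformly, part (a) gives the forward implication. Taking integer $c$, part (b) gives the converse. ∎

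## B Proof of the spectral criterion

### B.1 A polynomial step

**Lemma B.1.** *Let $0<\alpha<\beta<1$ and $\varepsilon>0$. There is a polynomial $P$ with $P(0)=0$ such that*

$$
\mathbf 1\{u\ge\beta\}-\varepsilon u\ \le\ P(u)\ \le\ \mathbf 1\{u\ge\alpha\}+\varepsilon u,\qquad 0\le u\le1.
\tag{4}
$$

*Proof.* Pick $\zeta\in(\alpha,\beta)$, and set $N=\lceil\zeta^{-n}\rceil$ and $P(u)=1-(1-u^n)^N\in[0,1]$. For $u<\alpha$, Bernoulli's inequality gives $P(u)\le Nu^n\le N\alpha^{n-1}u$. For $u\ge\beta$, we have $1-P(u)\le e^{-N\beta^n}$. Since $N\alpha^{n-1}\to0$ and $N\beta^n\to\infty$, a large $n$ gives $N\alpha^{n-1}\le\varepsilon$ and $e^{-N\beta^n}\le\varepsilon\beta$. ∎

### B.2 Proof of Theorem A.2

*Step 1: sort the modes by survival.* Put $\mu_m=\nu_m/a_m$, and regard $y=T\lambda$ and $u=q_\eta(\lambda)^t$ as functions of $\lambda$. Then $M_m(x)=\mu_m\{y\le x\}$ and $G_m(c)=\int u^c\,d\mu_m$. Define

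$$
U_m(x)=\mu_m\{u\ge e^{-2x}\}.
$$

We have $q_\eta(\lambda)=1-2y/t+(1+1/B)y^2/t^2$. By Assumption A.1, this is at most $1-\delta y/t$ on the support. As in WLC, it follows that

$$
0<u\le e^{-\delta y}\ \text{ on the support},\qquad
-\tfrac12\log u=y+o(1)\ \text{ uniformly for bounded }y.
\tag{5}
$$

The first estimate confines $\{u\ge e^{-2x}\}$ to $\{y\le2x/\delta\}$, so $U_m(x)\le M_m(2x/\delta)$. The second estimate applies on this bounded range and on $\{y\le x\}$. Thus, for fixed $0<x<x'$ and all large $m$,

$$
U_m(x)\le M_m(x'),\qquad M_m(x)\le U_m(x').
$$

Since $x^\tau$ is continuous, (S) holds if and only if $U_m(x)\to x^\tau$ for every $x>0$.

*Step 2: from mass to response.* Integrating the identity $u^c=\int_0^\infty2ce^{-2cx}\mathbf 1\{u\ge e^{-2x}\}\,dx$ against $\mu_m$ gives

$$
G_m(c)=\int_0^\infty2ce^{-2cx}\,U_m(x)\,dx.
$$

By (E) with $\varepsilon=c\delta/2$, eventually $U_m(x)\le M_m(2x/\delta)\le Ce^{cx}$ for all $x$. Under (S), dominated convergence gives the limit $\int_0^\infty2ce^{-2cx}x^\tau dx=G(c)$. This proves (a).

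*Step 3: from response to mass.* Fix $0<x<x'$ and $\varepsilon>0$. Take $P(u)=\sum_{\ell\ge1}p_\ell u^\ell$ from Lemma B.1, with $\alpha=e^{-2x'}$ and $\beta=e^{-2x}$. Integrating (4) against $\mu_m$ gives

$$
U_m(x)-\varepsilon G_m(1)\ \le\ \sum_\ell p_\ell G_m(\ell)\ \le\ U_m(x')+\varepsilon G_m(1).
$$

Putting $u=e^{-2y}$ in (4) and integrating against $\tau y^{\tau-1}dy$ on $(0,\infty)$ gives

$$
x^\tau-\varepsilon G(1)\ \le\ \sum_\ell p_\ell G(\ell)\ \le\ (x')^\tau+\varepsilon G(1).
$$

The sums are finite and $P$ does not depend on $m$, so the first sum converges to the second. Let $m\to\infty$ and then $\varepsilon\downarrow0$. We obtain

$$
\limsup_mU_m(x)\le(x')^\tau,\qquad \liminf_mU_m(x')\ge x^\tau.
$$

As $x<x'$ were arbitrary, $U_m(x)\to x^\tau$ for every $x>0$. By Step 1, this proves (b).

Finally, $M_m$ and $G_m$ are monotone and their limits are continuous. Comparison on a fine finite grid makes the convergence uniform on compact sets. ∎

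### B.3 Two remarks on the hypotheses

**Remark B.2 (Necessity of the envelope).** Minimizing the quadratic gives $q_\eta\ge1/(B+1)$. Hence $-\log q_\eta\le(1-q_\eta)/q_\eta\le2(B+1)\eta\lambda$, so $u\ge e^{-2(B+1)y}$ and

$$
M_m(x)\le e^{2c(B+1)x}G_m(c).
$$

If $B$ is bounded, taking $c$ small shows that (R) implies (E). In that case (R) is equivalent to (S) and (E) together.

**Remark B.3 (General filters).** The proof of Theorem A.2 uses the filter only through (5). For $u=e^{-2Th_m(\lambda)}$, these two estimates are the filter hypotheses of the uniform Tauberian theorem in WLC (Appendix B.2). The same argument therefore proves that theorem too.

## C Schedule transfer

Throughout this appendix, $T=T_t$, $\gamma=q_{\mathcal K}$, and limits are as $t\to\infty$.

### C.1 Proof of Theorem 2

WLC use the next two estimates for integrable memory. They suffice in every regime.

Induction in (1), using $S_t\le\kappa$, gives $0\le Z_t\le\sigma^2\kappa/(1-\kappa)$. Substituting this back into (1) yields

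$$
\sigma^2S_t\le Z_t\le\frac{\sigma^2}{1-\kappa}S_t.
\tag{6}
$$

On $[T/2,T]$, both $k$ and $r$ are comparable to their values at $T$. Splitting the integral in (3) at its midpoint therefore gives

$$
S_t\asymp k(T)\int_0^{T/2}\frac{dv}{r(v)}+\frac1{r(T)}\int_0^{T/2}k(v)\,dv.
\tag{7}
$$

Thus $Z_t\asymp T^{-\gamma}J_\vartheta+T^{-\vartheta}J_\gamma$, where $J_p$ equals $T^{1-p}$, $\log T$ or $1$ according as $p<1$, $p=1$ or $p>1$.

This expression and the claimed rate are both symmetric in $\vartheta$ and $\gamma$, so suppose $\vartheta\ge\gamma$. The second term is then at most a constant times the first. The first equals $T^{1-\vartheta-\gamma}$, $T^{-\gamma}\log T$ or $T^{-\gamma}$ according as $\vartheta<1$, $\vartheta=1$ or $\vartheta>1$. This is the claimed gap. Adding the eventually positive quantity $R_{0,t}-R_{\rm app}$ gives the total loss. ∎

### C.2 Regularly varying schedules and sharp constants

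We now prove the full classification in WLC (Appendix D.6). Write $H_{t,s}=T-T_{s+1}$ and $h_t=\max_{s<t}\eta_s$. Their hypotheses imply the following.

**Assumption C.1 (Schedule and kernel control).** The functions $r$ and $k$ vary regularly with indices $\vartheta$ and $-\gamma$, and $S_t\le\kappa<1$. One of two cases holds.

- **Long memory (LM).** Here $0<\gamma<1$ and $h_t=o(Tk(T))$. For each $\varepsilon>0$, $\Psi_{t,s}/k(H_{t,s})\to1$ uniformly over $H_{t,s}\ge\varepsilon T$. Also $\Psi_{t,s}\le g(H_{t,s})$ for a bounded nonincreasing $g$ satisfying
$$
\lim_{\varepsilon\downarrow0}\limsup_{t\to\infty}\frac1{Tk(T)}\int_0^{\varepsilon T}g(v)\,dv=0.
$$
- **Integrable memory (IM).** Here $\gamma>1$, $h_t$ is bounded, and $k:[0,\infty)\to(0,\infty)$ is nonincreasing. Also $\Psi_{t,s}\asymp k(H_{t,s})$ uniformly in $s<t$.

We use two standard facts (Bingham et al., 1989, Sections 1.3 and 1.5).

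1. If $f$ varies regularly with index $p$, then $f(xT)/f(T)\to x^p$ locally uniformly in $x>0$, and $f(T)=T^{p+o(1)}$.
2. If $w>0$ is locally bounded and varies regularly with index $-\vartheta$, then $V_w(T)=\int_0^Tw$ varies regularly with index $\rho=\max\{1-\vartheta,0\}$. For $\vartheta<1$, moreover, $V_w(T)\sim Tw(T)/(1-\vartheta)$.

Write $V=V_{1/r}$.

**Theorem C.2 (Sharp schedule transfer).** *Under Assumption C.1, in case LM,*

$$
Z_t\sim
\begin{cases}
\sigma^2\,\mathrm{Beta}(1-\vartheta,1-\gamma)\,Tk(T)/r(T),&1-\gamma<\vartheta<1,\\
\sigma^2k(T)V(T),&\vartheta=1,\ V(\infty)=\infty,\\
C_\star k(T),&V(\infty)<\infty,
\end{cases}
$$

*where $C_\star=\sum_s\eta_s(\sigma^2+Z_s)/r_s$ is finite and positive in the last line. In case IM,*

$$
Z_t\asymp\sigma^2\bigl[1/r(T)+k(T)V(T)\bigr].
$$

*In both cases $q_{\mathcal N}\ge0$ and $Z_t=T^{-q_{\mathcal N}+o(1)}$. If $R_{0,t}-R_{\rm app}\sim T^{-q_0}L_0(T)$, with $q_0>0$ and $L_0$ slowly varying, then*

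$$
R_{\sigma,t}-R_{\rm app}\sim T^{-q_0}L_0(T)+Z_t=T^{-\min\{q_0,q_{\mathcal N}\}+o(1)}.
$$

The three LM laws become one law after normalizing by the total injection. Set $\psi_t(v)=\Psi_{t,s}$ for $v\in[T_s,T_{s+1})$.

**Lemma C.3.** *In case LM, every $w$ as in fact 2 satisfies*

$$
\int_0^T\psi_t(v)w(v)\,dv\sim b_\rho\,k(T)V_w(T),
$$

*where $b_0=1$ and $b_\rho=\rho\,\mathrm{Beta}(\rho,1-\gamma)$ for $\rho>0$.*

*Proof.* Let $\pi_T$ be the probability measure on $[0,1]$ with distribution function $V_w(xT)/V_w(T)$. By fact 2, it converges weakly to $\pi=d(x^\rho)$, understood as the unit mass at $0$ when $\rho=0$. We must find the limit of

$$
\int_0^1\frac{\psi_t(xT)}{k(T)}\,\pi_T(dx).
$$

Fix $\varepsilon\in(0,1/2)$. For $v\in[T_s,T_{s+1})$ we have $T-v-h_t\le H_{t,s}\le T-v$, and $h_t=o(T)$. Hence the integrand converges uniformly on $[0,1-\varepsilon]$ to $(1-x)^{-\gamma}$. That part of the integral tends to $\int_{[0,1-\varepsilon]}(1-x)^{-\gamma}d\pi$.

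On $[T/2,T]$, fact 1 gives $w(v)\le CV_w(T)/T$. The remaining part is therefore at most

$$
\frac C{Tk(T)}\Bigl(h_tg(0)+\int_0^{\varepsilon T}g(v)\,dv\Bigr).
$$

This vanishes as $t\to\infty$ and then $\varepsilon\downarrow0$. The limit is thus $\int(1-x)^{-\gamma}d\pi=b_\rho$. ∎

*Proof of Theorem C.2.* In case LM, Lemma C.3 with $w=1/r$ gives

$$
S_t\sim b_\rho k(T)V(T)=T^{-q_{\mathcal N}+o(1)}.
$$

If $\vartheta>1-\gamma$, this tends to zero, so $Z_t\to0$ by (6). Now take $w=(\sigma^2+Z_s)/r_s$ on $[T_s,T_{s+1})$. Since $w\sim\sigma^2/r$, the lemma applies again, and (1) becomes

$$
Z_t=\int_0^T\psi_t(v)w(v)\,dv\sim b_\rho k(T)V_w(T).
$$

If $V(\infty)<\infty$, then $V_w(T)\to C_\star\in(0,\infty)$. Otherwise $V_w\sim\sigma^2V$. Together with fact 2, this gives the three LM laws.

In case IM, positivity, monotonicity and regular variation give $k(v+h)\asymp k(v)$, uniformly for $v\ge0$ and bounded $h\ge0$. Thus $\psi_t(v)\asymp k(T-v)$, which proves (3). By fact 1, the splitting (7) remains valid. Since $k$ is integrable and $V(T/2)\asymp V(T)$,

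$$
S_t\asymp k(T)V(T)+1/r(T)=T^{-q_{\mathcal N}+o(1)}.
$$

In both cases, $S_t\le\kappa$ forces $q_{\mathcal N}\ge0$, and (6) transfers the order of $S_t$ to $Z_t$. The total loss is the sum of $Z_t\ge0$ and the eventually positive term $R_{0,t}-R_{\rm app}$, which proves the last assertion. ∎
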